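\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\eq}[1]{Equation~(\ref{#1})}
\newcommand{\q}{\mathbf{q}}
\newcommand{\dq}{\dot{\mathbf{q}}}
\newcommand{\ddq}{\ddot{\mathbf{q}}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\od}{\overline{d}}
\newcommand{\oG}{\overline{G}}

\begin{document}

\title{A Short Proof of Global Stability for Observer-Based Teleoperation with Bounded Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Yang, Constantinescu and Shi: Proportional plus damping control, fed by their Immersion and Invariance velocity observers, globally stabilizes a nonlinear teleoperator and synchronizes its free motion. The observers and the controller are unchanged. So is the setting: known robot models and interaction torques, bounded time-varying delays, a passive operator and environment, and sufficient damping. The proof rests on one cancellation. The same integrating factor bounds the velocity estimation error from above and the dynamic scaling factor from below. It drops out of their quotient, and the decay of the quotient forces it to be bounded. The estimation errors therefore have finite energy, and the physical energy balance of the robots completes the argument. No Lyapunov-Krasovskii functional and no composite observer Lyapunov function are needed.
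\end{abstract}

\section{Introduction}\label{sec:introduction}

Passivity is the standard route to stable bilateral teleoperation over delayed channels~\cite{Nuno2011}. For a passive operator and environment, Proportional plus damping~(P+d) control with enough damping keeps the robot velocities and the position error bounded. This is known for constant delays~\cite{Nuno2008} and for bounded time-varying delays~\cite{Nuno2009,Hua2010}.

Without velocity sensors, the damping can be computed from an observer. The observers in~\cite{Nicosia1990,Cristofaro2021} admit a direct energy analysis, but their guarantees restrict the initial error. The Immersion and Invariance~(I\&I) observers in~\cite{Astolfi2010,Stamnes2011} converge globally thanks to dynamic scaling~\cite{Praly2003,Karagiannis2009}, and Sarras et al.~\cite{Sarras2016} have combined such an observer with P+d control under variable delays. The usual analysis of dynamic scaling sums Lyapunov functions for the scaled error, the auxiliary errors and the scaling factor, and tunes the gains to absorb the cross terms; see, e.g.,~\cite{Romero2015}.

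Yang, Constantinescu and Shi~\cite{Yang2018} have reduced the observer to $n+2$ states for robots with $n$ degrees of freedom. For bounded delays, a passive operator and environment, and sufficient damping, they obtain exponentially convergent estimates, bounded velocities and position error, and synchronization in free motion. Their proof makes a single functional with six components nonincreasing. To achieve this, the observers must dissipate at every instant the power that their errors inject into the robots.

This paper proves the same theorem for the same closed loop, and bounds only the total injected energy. Its contributions are:
\begin{enumerate}
\item
Compared to~\cite{Yang2018}, observer convergence follows from dividing one scalar bound by another. The dynamics of the scaled error, the Lyapunov function of the scaling factor and the balancing of the components all disappear.
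\item
The robots are treated after the observers, through their physical energy alone. No Krasovskii term and no free weights appear.
\item
The analysis in~\cite{Yang2018} imports a delay lemma from~\cite{Hua2010}, a projection property from~\cite{Stamnes2011} and the final convergence argument from~\cite{Nuno2008}. The analysis here uses only textbook facts, and it also rules out finite escape times.
\item
The proof does not use two of the gain terms in~\cite{Yang2018}. One of them is the augmentation on which the original closed-loop proof depends.
\end{enumerate}

Several ingredients are borrowed. The error equations, and the two completions of squares applied to them, come from~\cite{Yang2018}, which builds on~\cite{Stamnes2011}. The unscaled error energy is used as in~\cite{Nicosia1990,Cristofaro2021}. That the scaling factor should outgrow the error is the founding idea of dynamic scaling, and its equation is read as a scalar linear one in~\cite[Remark~6]{Astolfi2009}. The integrated energy balance and the resulting gain condition follow the state feedback analysis in~\cite{Nuno2009}, and the $\mathcal{L}_2$ bound on the delay error is classical~\cite{Kao2004}.

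\section{System Dynamics}\label{sec:dynamics}

The master~($i=m$) and slave~($i=s$) robots obey
\begin{equation}\label{robot}
\bM_i(\q_i)\ddq_i+\bC_i(\q_i,\dq_i)\dq_i+\mathbf{g}_i(\q_i)=\bm{\tau}_{he}+\bm{\tau}_i .
\end{equation}
Here $\q_i\in\mathbb{R}^n$ is the joint position and $\bm{\tau}_i$ is the control torque. The external torque $\bm{\tau}_{he}$ is the hand torque $\bm{\tau}_h$ for $i=m$ and the environment torque $\bm{\tau}_e$ for $i=s$. The symmetric inertia matrix $\bM_i$, the Coriolis matrix $\bC_i$ and the gravity vector $\mathbf{g}_i$ are smooth. Throughout, $j$ denotes the robot other than $i$.

The hypotheses are those of~\cite{Yang2018}. The linearity in P3 and the regularity of the signals, implicit there, are spelled out.
\begin{itemize}
\item Properties of the robots:
\begin{enumerate}
\item[P1)] $\lambda_{i1}\mathbf{I}\preceq\bM_i\preceq\lambda_{i2}\mathbf{I}$ for constants $0<\lambda_{i1}\leq\lambda_{i2}$.
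\item[P2)] $\dot{\bM}_i-2\bC_i(\q_i,\dq_i)$ is skew symmetric, that is, $\dot{\bM}_i=\bC_i+\bC_i^\tr$.
\item[P3)] $\bC_i(\q,\mathbf{x})$ is linear in $\mathbf{x}$, and $\|\bC_i(\q,\mathbf{x})\mathbf{y}\|\leq c_i\|\mathbf{x}\|\|\mathbf{y}\|$ for a constant $c_i>0$.
\end{enumerate}
\item Assumptions on the delays and external torques:
\begin{enumerate}
\item[A1)] The delays are measurable, with $0\leq d_i(t)\leq\od_i$.
\item[A2)] The torques $\bm{\tau}_h$ and $\bm{\tau}_e$ are locally integrable on $[0,\infty)$. There are constants $E_h$ and $E_e$ such that, along the motion,
\[
\int_0^t\dq_m^\tr\bm{\tau}_h\,d\theta\leq E_h,\qquad
\int_0^t\dq_s^\tr\bm{\tau}_e\,d\theta\leq E_e .
\]
\end{enumerate}
\end{itemize}
The initial position histories are absolutely continuous, with $h_i=\|\dq_i\|_{\mathcal{L}_2(-\od_i,0)}<\infty$. The initial velocities are arbitrary.

\section{Observer-Based Controller Design}\label{sec:design}

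This section recalls the design in~\cite{Yang2018}. Each observer has states $(\bm{\xi}_i,r_i,\hs_i)$ and outputs a velocity estimate $\hx_i$. With the errors
\[
\tx_i=\dq_i-\hx_i,\qquad \ts_i=\|\hx_i\|^2-\hs_i,
\]
of which only the second is available online, its equations are
\begin{equation}\label{observer}
\begin{aligned}
\hx_i&=\bm{\xi}_i+k_{xi}\q_i,\\
\dot{\bm{\xi}}_i&=\mathbf{f}_i-k_{xi}\hx_i-\dot{k}_{xi}\q_i,\\
\dot{r}_i&=-\tfrac{k_r}{2}(r_i-c_{ri})+\beta_i|\ts_i|r_i,\\
\dot{\hs}_i&=\mathrm{Proj}_{\hs_i}\big(2\hx_i^\tr\mathbf{f}_i+2k_{\sigma i}\ts_i\big),
\end{aligned}
\end{equation}
where $\beta_i=k_rc_i^2/(4\lambda_{i1})$ and
\begin{align*}
&\mathbf{f}_i=\bM_i^{-1}\big[-\bC_i(\q_i,\hx_i)\hx_i-\mathbf{g}_i+\bm{\tau}_{he}+\bm{\tau}_i\big],\\
&k_{xi}=\frac{1}{\lambda_{i1}}\Big[\frac{2}{k_r}+\frac{k_r}{4}(3\lambda_{i2}+c_i^2\hs_i)+\frac{\alpha_ik_ir_i^2}{4}\Big],\\
&k_{\sigma i}=\frac{k_r}{16}\Big(\frac{c_i^4r_i^2}{\lambda_{i1}^2}+4k_{xi}^2\|\hx_i\|^2r_i^2+2\Big),\\
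&\mathrm{Proj}_{\hs_i}(v)=v+\min\{1,(-\hs_i/\epsilon_i)_+\}\,(-v)_+ .
\end{align*}
Here $v_+=\max\{v,0\}$, and $\dot{k}_{xi}$ is obtained from $\dot{r}_i$ and $\dot{\hs}_i$ by the chain rule. The constants $k_r$, $c_{ri}$, $k_i$ and $\epsilon_i$ are positive. Any $\alpha_i\geq0$ is allowed, while~\cite{Yang2018} takes $\alpha_i>1$.

The observers start from any $\bm{\xi}_i(0)$, any $r_i(0)\geq c_{ri}$ and any $\hs_i(0)\geq-\epsilon_i$. Both inequalities persist, because $\dot{r}_i\geq0$ for $0\leq r_i\leq c_{ri}$ and $\dot{\hs}_i\geq0$ for $\hs_i\leq-\epsilon_i$. On this range, the formula for the projection agrees with the definition by cases in~\cite{Yang2018}.

With $p>0$ and $\q_{jd}(t)=\q_j(t-d_j(t))$, the P+d controller is
\begin{equation}\label{control}
\bm{\tau}_i=-p(\q_i-\q_{jd})-k_i\hx_i+\mathbf{g}_i .
\end{equation}

The closed loop is a retarded differential equation. Its right side is measurable in time and, on bounded sets of states, has a bound and a Lipschitz constant that are locally integrable in time. Such an equation has a unique maximal solution on an interval $[0,T)$, and $T$ can be finite only if the state is unbounded~\cite[Ch.~2]{Hale1993}. Differential relations below hold almost everywhere on $[0,T)$.

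\section{Stability Analysis}\label{sec:analysis}

The analysis first bounds the errors of one observer, then inserts the bound into the energy balance of the robots. Theorem~\ref{main} collects the conclusions.

\emph{Estimation errors.} Drop the index $i$ and define
\[
a=\frac{1}{\lambda_1}\Big(\frac{1}{k_r}+\frac{3k_r\lambda_2}{4}\Big),\quad
G(t)=\exp\Big(\beta\int_0^t|\ts|\,d\theta\Big).
\]
Note that $a>3k_r/4$. The aim is to show that the integrating factor $G$ is bounded.

\eq{observer} gives $\dot{\hx}=\mathbf{f}+k_x\tx$. Hence, by \eq{robot} and the linearity in P3,
\[
\bM\dot{\tx}=-\bC(\q,\dq)\tx-\bC(\q,\tx)\hx-k_x\bM\tx .
\]
By P1--P3, the error energy $W=\tx^\tr\bM\tx$ satisfies
\[
\dot{W}\leq2\Big(\frac{c\|\hx\|}{\lambda_1}-k_x\Big)W\leq2(\beta|\ts|-a)W,
\]
where the second step uses $c\|\hx\|\leq\frac{1}{k_r}+\frac{k_rc^2}{4}(\hs+\ts)$. Since $r\geq c_r>0$, the scaling factor satisfies
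\[
\beta|\ts|-\frac{k_r}{2}\leq\frac{\dot{r}}{r}\leq\beta|\ts| .
\]
With $A=\sqrt{\lambda_2/\lambda_1}\,\|\tx(0)\|$, these inequalities integrate to
\begin{equation}\label{factor}
\|\tx\|\leq AGe^{-at},\qquad r(0)Ge^{-k_rt/2}\leq r\leq r(0)G .
\end{equation}
The unknown factor $G$ cancels in the quotient:
\begin{equation}\label{quotient}
\frac{\|\tx\|}{r}\leq\frac{A}{r(0)}\,e^{-(a-k_r/2)t}.
\end{equation}

This quotient is all that drives $\ts$. Indeed,
\[
\dot{\ts}=2k_x\hx^\tr\tx-2k_\sigma\ts-\nu,
\]
where $\nu\geq0$ is the term added by the projection. It is nonzero only if $\hs<0$, and then $\ts>0$. Thus $\nu\ts\geq0$. With $z=|k_x\ts|\,\|\hx\|r$, the last two terms of $k_\sigma$ give
\begin{equation}\label{sigma}
\frac{d}{dt}\ts^2+\frac{k_r}{2}\ts^2\leq4z\frac{\|\tx\|}{r}-k_rz^2\leq\frac{4}{k_r}\frac{\|\tx\|^2}{r^2}.
\end{equation}
Multiply by $e^{k_rt/2}$, insert \eq{quotient} and integrate. Because $2a>3k_r/2$, the result is
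\begin{equation}\label{B}
|\ts|\leq Be^{-k_rt/4},\quad
B^2=\ts(0)^2+\frac{4A^2}{k_rr(0)^2(2a-\frac{3k_r}{2})}.
\end{equation}
So $G\leq\oG=\exp(4\beta B/k_r)$, and \eq{factor} becomes
\begin{equation}\label{decay}
\|\tx(t)\|\leq A\oG e^{-at},\qquad c_r\leq r(t)\leq r(0)\oG .
\end{equation}
The equation of $r$ now reads $\dot{r}=-\frac{k_r}{2}(r-c_r)+O(e^{-k_rt/4})$, so $r-c_r=O(e^{-k_rt/4})$ as well.

\begin{rem}
The torques cancel from both error equations. These bounds therefore hold for any input, as long as the solution exists. They involve neither the delays nor passivity, and they assume no bound on the robot velocity.
\end{rem}

\emph{Energy balance.} Restore the indices and let $\bm{\delta}_j=\q_j-\q_{jd}$. Under the controller in \eq{control}, the robots obey
\begin{equation}\label{closed}
\begin{aligned}
\bM_i\ddq_i+\bC_i\dq_i&+p(\q_i-\q_j)\\
&=\bm{\tau}_{he}-k_i\dq_i+k_i\tx_i-p\bm{\delta}_j .
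\end{aligned}
\end{equation}
By P2, their kinetic plus spring energy
\[
H=\frac12\sum_{i=m,s}\dq_i^\tr\bM_i\dq_i+\frac{p}{2}\|\q_m-\q_s\|^2
\]
has the derivative
\begin{equation}\label{power}
\dot{H}=\sum_{i=m,s}\dq_i^\tr\big(\bm{\tau}_{he}-k_i\dq_i+k_i\tx_i-p\bm{\delta}_j\big).
\end{equation}

Write $\|\cdot\|_t$ for the norm of $\mathcal{L}_2(0,t)$, and set $N_i=\|\dq_i\|_t$. By A1, $\|\bm{\delta}_j(t)\|\leq\int_0^{\od_j}\|\dq_j(t-\theta)\|\,d\theta$, so Minkowski's inequality gives $\|\bm{\delta}_j\|_t\leq\od_j(N_j+h_j)$. By \eq{decay}, $\|\tx_i\|_t\leq A_i\oG_i/\sqrt{2a_i}$. Integrating \eq{power}, with A2 and the Cauchy-Schwarz inequality, then yields
\begin{equation}\label{balance}
\begin{aligned}
H(t)&+k_mN_m^2-p(\od_m+\od_s)N_mN_s+k_sN_s^2\\
&\leq H(0)+E_h+E_e+b_mN_m+b_sN_s,
\end{aligned}
\end{equation}
with the constants $b_i=k_iA_i\oG_i/\sqrt{2a_i}+p\od_jh_j$.

Assume from now on that
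\begin{equation}\label{gain}
4k_mk_s>p^2(\od_m+\od_s)^2 .
\end{equation}
The quadratic form in \eq{balance} is then at least $\mu(N_m^2+N_s^2)$ for some $\mu>0$. Consequently,
\begin{equation}\label{bound}
H(t)+\frac{\mu}{2}(N_m^2+N_s^2)\leq H(0)+E_h+E_e+\frac{b_m^2+b_s^2}{2\mu}.
\end{equation}
Thus $\dq_i$, $\q_m-\q_s$ and $N_i$ are bounded on $[0,T)$. By Equations~(\ref{B}) and~(\ref{decay}), so are $\hx_i$, $\hs_i$ and $r_i$. If $T$ were finite, $\q_i$ and $\bm{\xi}_i=\hx_i-k_{xi}\q_i$ would be bounded too, which is impossible. Hence $T=\infty$ and $\dq_i\in\mathcal{L}_2$.

\emph{Free motion.} Suppose that $\bm{\tau}_h,\bm{\tau}_e\to\mathbf{0}$. By \eq{closed}, $\ddq_i$ is bounded for large $t$. The function $\|\dq_i\|^2$ is then integrable and eventually uniformly continuous, so it tends to zero by Barbalat's lemma. It follows that $\bm{\delta}_i\to\mathbf{0}$ and, by P2 and P3, that $\bC_i,\dot{\bM}_i\to\mathbf{0}$. \eq{closed} reduces to
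\[
\frac{d}{dt}(\bM_m\dq_m)=-p(\q_m-\q_s)+o(1).
\]
Integrate over $[t,t+1]$. The left side gives $o(1)$, and $\q_m-\q_s$ varies by $o(1)$ on this interval. Therefore $\q_m-\q_s\to\mathbf{0}$.

\emph{Gain condition.} The condition imposed in~\cite{Yang2018} is
\begin{equation}\label{original}
k_i\geq\od_i\omega_i+\frac{\od_jp^2}{4\omega_j}+\frac{k_i}{\alpha_i},\qquad i=m,s,
\end{equation}
with $\omega_i>0$ and $\alpha_i>1$. It implies \eq{gain}. Indeed, $k_i/\alpha_i>0$, so the Cauchy-Schwarz inequality gives
\begin{align*}
k_mk_s&>\Big(\od_m\omega_m+\frac{\od_sp^2}{4\omega_s}\Big)\Big(\frac{\od_mp^2}{4\omega_m}+\od_s\omega_s\Big)\\
&\geq\frac{p^2}{4}(\od_m+\od_s)^2 .
\end{align*}
This completes the proof of the following statement, which contains the main result of~\cite{Yang2018}.

\begin{thm}\label{main}
Consider the closed loop in Equations~(\ref{robot})--(\ref{control}) under P1--P3 and A1--A2. Let the gains satisfy \eq{original} or, more generally, \eq{gain}. For all initial data allowed in Sections~\ref{sec:dynamics} and~\ref{sec:design}, the solution exists on $[0,\infty)$, and:
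\begin{enumerate}
\item The observers converge exponentially: $\|\tx_i(t)\|\leq A_i\oG_ie^{-a_it}$ with $a_i>3k_r/4$, while $\ts_i$ and $r_i-c_{ri}$ are $O(e^{-k_rt/4})$. The constants depend only on the observer parameters and on $\|\tx_i(0)\|$, $\ts_i(0)$ and $r_i(0)$.
\item The teleoperator is stable: $\dq_m,\dq_s\in\mathcal{L}_2\cap\mathcal{L}_\infty$ and $\q_m-\q_s\in\mathcal{L}_\infty$, with the bound in \eq{bound}.
\item If $\bm{\tau}_h$ and $\bm{\tau}_e$ are zero, or merely tend to zero, then $\dq_m$, $\dq_s$ and $\q_m-\q_s$ tend to zero.
\end{enumerate}
\end{thm}

\begin{rem}
The proof discards the term $\alpha_ik_ir_i^2/4$ in $k_{xi}$ and the term $c_i^4r_i^2/\lambda_{i1}^2$ in $k_{\sigma i}$, so Theorem~\ref{main} remains true without them. In~\cite{Yang2018}, the first offsets the power injected by the estimation errors, and the second offsets the derivative of the Lyapunov function of $r_i$. Neither task arises here.
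\end{rem}

\begin{rem}
The constant $\oG$ is exponential in the initial errors. The Lyapunov function in~\cite{Yang2018} gives a polynomial constant at the slower rate $k_r/4$, and this can be recovered too. Keeping the first term of $k_\sigma$ adds $\frac{4}{k_r}(\beta r\ts)^2$ to the left side of \eq{sigma}, whence $\int_0^\infty(\beta r\ts)^2dt\leq k_rB^2/4$. Variation of constants and the Cauchy-Schwarz inequality give $r\leq r(0)+B/2$. Then \eq{quotient} yields $\|\tx\|\leq A\big(1+\frac{B}{2r(0)}\big)e^{-k_rt/4}$.
\end{rem}

\section{Numerical Example}\label{sec:example}

The closed loop is the one simulated in~\cite{Yang2018}, so this section only evaluates the above bounds on the data reported there. The controller has $p=100$, $k_i=20$, $\alpha_i=4$ and $\omega_i=50$, and the delay bounds are $\od_m=0.2$~s and $\od_s=0.1$~s. These values satisfy \eq{original} with equality, whereas~\cite{Yang2018} requires strict inequality for square-integrable velocities. \eq{gain} reads $1600>900$, so the gains suffice for every part of Theorem~\ref{main}.

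The reported observer data are $\lambda_{i1}=0.3$, $\lambda_{i2}=20$, $c_i=k_r=5$, $r_i(0)=2$, $\ts_i(0)=0$ and $\tx_i(0)=-(0.05\;\;0.02)^\tr$. They give $a_i>250$, $A_i<0.44$, $B_i<0.009$ and $\oG_i<2.12$. \eq{decay} then guarantees
\[
\|\tx_i(t)\|\leq0.94\,e^{-250t}\ \text{rad/s}.
\]
The rate stated in~\cite{Yang2018} corresponds to $k_r/4=1.25$~s$^{-1}$. The faster rate is consistent with the almost immediate convergence seen in those simulations.

\section{Conclusions}\label{sec:conclusions}

This paper has reproved the global stability and free motion synchronization of the observer-based P+d teleoperator in~\cite{Yang2018}, for bounded delays, a passive operator and environment, and gains that satisfy \eq{gain}. Cancelling one integrating factor shows that the observers converge regardless of the robot motion. One energy balance then bounds the motion. Like the original analysis, the proof needs exact models and known interaction torques, because it relies on their cancellation from the error equations.

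\end{document}
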